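# The Additive Price of Features in Inventory Control with Censored Demand: Arbitrary Noise and Unknown Links

Claude

*Autonomous unpublished manuscript*

## Abstract

***Problem definition*:** A manager runs a lost-sales inventory system for $T$ periods and observes $N$ features and her own sales. Demand is a linear function of the features plus noise from an unknown, arbitrary bounded distribution. We ask how much more it costs to learn with features than without them. ***Academic/practical relevance*:** Without features, the optimal cumulative regret has order $\sqrt T$. With features, gradient methods guarantee order $\sqrt{NT}$, and faster rates have relied on regularity of the noise near the critical fractile. ***Methodology*:** We reduce inventory learning to online least squares, with a response that combines realized profit and realized marginal profit. ***Results*:** The minimax regret is $\Theta(\sqrt T+N\log(1+T/N))$ for both perishable and nonperishable inventory, with adversarial features. It is attained with $O(N^2)$ operations per period. For perishable inventory, the same rate is attained in polynomial time when demand is an unknown increasing bi-Lipschitz function of the linear index and the noise need not be additive. Policies that learn only from stockout indicators, such as stochastic gradient methods, have minimax regret $\sqrt T+N^{2/3}T^{1/3}$ up to a logarithmic factor. ***Managerial implications*:** About $\sqrt T/\log T$ features can be used without changing the order of the worst-case regret, provided that the policy learns from the quantities sold.

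**Keywords:** Censored Demand, Features, Minimax Regret, Online Least Squares, Inventory

## 1 Introduction

Each feature added to an ordering rule brings one more coefficient to learn. The learning takes place while the product is being sold, and a stockout hides the demand that caused it. Ding, Huh, and Rong (2024) formulated this problem for a lost-sales system with linear demand and independent noise of unknown distribution. In their experiments, a gradient policy using all features initially trails one using none, and they proposed shrinking the gradients to reduce the loss. This observation raises a basic question. How much of the cost of using features is unavoidable, and how much is due to the learning method?

We answer the question up to constant factors. Learning the noise distribution costs order $\sqrt T$, as it does without features. Learning $N$ coefficients costs order $N\log(1+T/N)$, as it does in least-squares regression. The two costs add. This is so even though the inventory cost may have no curvature, may have a kink at its minimum, and is never fully observed in a stockout.

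### 1.1 Literature Review

Three streams of research are related to this paper.

**Inventory learning without features:** Huh and Rusmevichientong (2009) obtained $O(\sqrt T)$ cumulative regret from stockout indicators and controlled carried inventory through a queue. Besbes and Muharremoglu (2013) studied lower bounds and the effect of censoring. Chen and Ma (2024) described the rates that arise as the demand distribution becomes flatter near the critical fractile. In the featureless problem, stockout indicators already give the optimal worst-case order.

**Inventory learning with features:** Ban and Rudin (2019) studied the offline problem with observed demand. The closest work is Ding et al. (2024), whose model we adopt. They assume that the noise density is bounded below, and they state logarithmic regret for perishable inventory and $O(\sqrt T)$ regret for nonperishable inventory.[^1] Han et al. (2026a) add pricing and obtain $O(N\sqrt T\log T)$ regret with i.i.d. features, a density lower bound and concave revenue. Wen et al. (2025) let the noise distribution depend on the features, and their lower bound for that setting contains the term $\sqrt{NT}$. For arbitrary noise and arbitrary features, the best guarantee we know is that of online gradient descent (Zinkevich, 2003). It is $O(\sqrt{NT})$ in the perishable case under our scaling.

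**Online regression and forecasting:** We use the least-squares forecaster of Vovk (2001) and Azoury and Warmuth (2001). Foster and Rakhlin (2020) reduced contextual bandits to such forecasters; there the regression error is multiplied by $T$ under a square root. Adding the outputs of online learners appears in Cutkosky (2019), and quadratic surrogates for linear losses appear in van Erven and Koolen (2016).

Our profit variable is the Rockafellar and Uryasev (2000) representation of a tail mean. It is used in expected-shortfall regression (He et al., 2023) and as an observable score under censoring (Han et al., 2026b). Fissler and Ziegel (2016) showed that a quantile and its tail mean can be elicited jointly. For unknown links, we use defensive forecasting (Vovk et al., 2005; see also Perdomo and Recht, 2025) in a model related to the distributional index models of Henzi et al. (2023).

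[^1]: The working-paper version derives these rates from strong convexity of the one-period cost in the weight vector (its Lemma 3). That cost is constant in directions orthogonal to the current feature vector, so for $N\ge2$ the argument needs a further condition on the features. We do not use it.

### 1.2 Main Results and Contributions

First, we show that the minimax regret under arbitrary noise is $\Theta(\sqrt T+N\log(1+T/N))$ (Theorems 2 and 9). The upper bound allows censoring, carried inventory and adversarial features. The lower bound holds even when demand is observed. The upper bound comes from a reduction (Theorem 3) that accepts any online regression method, so it also covers sparse and nonlinear models.

Second, the additive rate does not depend on additive noise. For perishable inventory, it suffices that the optimal order and the optimal profit are unknown increasing bi-Lipschitz functions of one unknown linear index (Theorem 7). Some condition on the profit is needed: if only the optimal order is linear, regret of order $\sqrt{NT}$ is unavoidable.

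Third, sales quantities are polynomially more valuable than stockout indicators once there are many features. Policies that use only the indicators have minimax regret $\sqrt T+N^{2/3}T^{1/3}$ up to a logarithmic factor (Theorems 9 and 10). This class contains both algorithms of Ding et al. (2024), for every step size and shrinkage schedule. For example, take $N=\sqrt T$. The gradient descent guarantee is $T^{3/4}$, no stockout-based policy improves on $T^{2/3}$, and our policy attains $T^{1/2}\log T$.

### 1.3 Organization of the Paper

Section 2 states the model. Section 3 gives the profit regression algorithm, and Section 4 analyzes it. Section 5 treats unknown links. Section 6 contains the lower bounds and the results on stockout-based policies, and Section 7 concludes. Proofs omitted from the text are in the Appendix.

## 2 Problem Formulation

**Random Demand:** In period $t=1,\dots,T$, the decision maker (DM) sees a vector $x_t\in\mathbb X\subset\mathbb R^N$ whose first component is 1. The vector may depend on the past in any way. Let $\mathcal F_t$ contain everything determined before the demand $D_t$, including $x_t$ and the order. Write $E_t=E[\,\cdot\mid\mathcal F_t]$.

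**Assumptions:**

(a) $D_t=w\cdot x_t+\delta_t$, where $\delta_t\in[-1,1]$ has distribution function $\Phi$ and is independent of $\mathcal F_t$. The DM knows neither $w$ nor $\Phi$.

(b) $w\in[-1,1]^N$, and $\|x\|\le x_U$ on $\mathbb X$, where $x_U\ge\sqrt2$.

(c) With probability one, $w\cdot x+\delta_t\in[0,1]$ for all $x\in\mathbb X$.

(d) In the nonperishable case only, $w\cdot x+E\delta_t\ge\nu>0$ for all $x\in\mathbb X$.

Up to normalization, this is the model of Ding et al. (2024) with the density assumption removed. The noise may have atoms and gaps. Define
$$L_T=N\log(1+x_U^2T/N).$$
Then $L_T\ge\min\{N,T\}$ and $L_T\ge\log T$. For fixed $x_U$, $L_T$ has order $N\log(1+T/N)$. For features in the unit cube, one can take $x_U^2=N$, which gives $L_T=N\log(1+T)$.

**System Dynamics.** The period starts with stock $u_t$, where $u_1=0$. After seeing $x_t$, the DM raises the stock at once to $y_t\ge u_t$ and then observes the sales $\min\{D_t,y_t\}$. Next period's stock is $u_{t+1}=0$ in the perishable case and $u_{t+1}=(y_t-D_t)^+$ in the nonperishable case. With unit costs $h,b>0$, the expected cost of level $y$ is
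$$\Pi_t(y)=hE_t(y-D_t)^++bE_t(D_t-y)^+ .$$

**Clairvoyant Optimal Policy and Objectives.** Put $\tau=b/(b+h)$ and $\rho=\max\{1,h/b\}$. Let $y_t^*$ be the smallest conditional $\tau$-quantile of $D_t$. Define
$$P_t(y)=E_t\big[y-(y-D_t)^+/\tau\big],\qquad \mu_t=P_t(y_t^*),\qquad a_t^*=y_t^*-\mu_t .$$
The quantity in brackets equals sales minus $h/b$ times leftover stock. We therefore call $P_t$ the *profit*, $\mu_t$ the *optimal profit*, and $a_t^*$ the *optimal offset*.

**Proposition 1.** *For any demand in $[0,1]$, we have $\Pi_t(y)=b(E_tD_t-P_t(y))$. The function $P_t$ is concave and $\rho$-Lipschitz, it is maximized at $y_t^*$, and $0\le\mu_t\le y_t^*\le1$.*

*Under Assumptions (a) and (c), there are constants $q,c_\Phi\in[-1,1]$ with*
$$y_t^*=w\cdot x_t+q,\qquad \mu_t=w\cdot x_t+c_\Phi .$$
*In particular, $a_t^*$ is a constant $a^*\in[0,1]$. The levels $y_t^*$ are feasible in both inventory cases.*

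We measure a policy by its cumulative regret
$$R_T=E\sum_{t=1}^T\big(\Pi_t(y_t)-\Pi_t(y_t^*)\big).$$
Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $b$, $h$ and $\nu$. They may change from line to line.

## 3 Profit Regression Algorithm

The profit regression (PR) algorithm writes its target as a forecast $p_t$ of the optimal profit plus an offset $a_t$. The forecast uses the features and is fitted by least squares. The offset is a single number and is learned by gradient steps. Let $\operatorname{clip}$ denote projection onto $[0,1]$.

**Algorithm 1: Profit Regression Algorithm.**

**Initialization.** Set $a_1=0$.

**Main Step.** In each period $t$, observe $x_t$ and compute
$$p_t=x_t^\top\Big(I+\sum_{s\le t}x_sx_s^\top\Big)^{-1}\sum_{s<t}V_sx_s. \tag{1}$$
Set the target $\hat y_t$ and the implemented level $y_t$ by
$$\tilde y_t=p_t+a_t,\qquad \hat y_t=\operatorname{clip}(\tilde y_t),\qquad y_t=\max\{\hat y_t,u_t\}. \tag{2}$$
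After observing sales, compute
$$Z_t=\hat y_t-\frac{(\hat y_t-D_t)^+}{\tau},\qquad G_t=1-\frac{\mathbf 1\{D_t<\tilde y_t\}}{\tau},\qquad V_t=Z_t+\rho G_t, \tag{3}$$
and update
$$a_{t+1}=\operatorname{clip}\big(a_t+G_t/(\rho\sqrt{2t})\big). \tag{4}$$

Since $y_t\ge\hat y_t$, sales reveal $\min\{D_t,\hat y_t\}$. This determines $Z_t$, and it determines $G_t$ when $\tilde y_t\in[0,1]$. For other $\tilde y_t$, the value of $G_t$ is known in advance. We have $Z_t,G_t\in[-\rho,1]$, so $|V_t|\le2\rho$. Rank-one updates implement (1) in $O(N^2)$ operations. The algorithm does not need $T$, $x_U$ or $\nu$.

Each part of the response $V_t$ has a purpose. The realized profit $Z_t$ estimates $\mu_t$ with a bias proportional to the regret of the target. The marginal profit $G_t$ makes the regression correct any forecast error that is correlated with the slope of the cost.

## 4 Convergence Rate of the PR Algorithm

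**Theorem 2.** *Under Assumptions (a)–(d), the PR algorithm has the following properties for every $T\ge1$.*

*a. The perishable inventory case:*
$$R_T\le\max\{b,h\}\,\big(3\sqrt T+8L_T\big).$$

*b. The nonperishable inventory case:*
$$R_T\le\frac2\nu\max\{b,h\}\,\big(3\sqrt T+8L_T\big).$$

We first bound the regret of the targets,
$$\hat R_T=E\sum_{t=1}^T\big(\Pi_t(\hat y_t)-\Pi_t(y_t^*)\big),$$
and then compare $R_T$ with $\hat R_T$.

### 4.1 Perishable Inventory Case

The following reduction is the main step. It assumes no demand model.

**Theorem 3.** *Let $D_t\in[0,1]$ be any demand process. Let $p_t$ and $a_t$ be bounded and $\mathcal F_t$-measurable, and define the other quantities by (2) and (3). Put*
$$S_T=E\sum_{t=1}^T\big[(p_t-V_t)^2-(\mu_t-V_t)^2\big],\qquad A_T=E\sum_{t=1}^TG_t(a_t^*-a_t).$$
*Then $\hat R_T\le b\,(2A_T+S_T/\rho)$.*

**Proof.** Define
$$r_t=p_t-\mu_t,\qquad m_t=E_tG_t,\qquad g_t=\mu_t-P_t(\hat y_t),\qquad \tilde g_t=\mu_t-P_t(\tilde y_t).$$
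By Proposition 1, $\hat R_T=bE\sum_tg_t$ and $0\le g_t\le\rho$. Also $g_t\le\tilde g_t$, because $\hat y_t$ lies between $\tilde y_t$ and $y_t^*$.

Since $E_tZ_t=\mu_t-g_t$, we have $E_tV_t=\mu_t-g_t+\rho m_t$. Hence
$$E_t\big[(p_t-V_t)^2-(\mu_t-V_t)^2\big]=r_t^2+2r_tg_t-2\rho m_tr_t. \tag{5}$$
The number $m_t$ is the left derivative of the concave function $P_t$ at $\tilde y_t$. Therefore
$$\tilde g_t\le m_t(y_t^*-\tilde y_t)=m_t(a_t^*-a_t)-m_tr_t. \tag{6}$$
Add $2\rho m_t(a_t^*-a_t)$ to (5) and apply (6). The result is at least
$$r_t^2+2r_tg_t+2\rho\tilde g_t=(r_t+g_t)^2+2\rho\tilde g_t-g_t^2\ge(r_t+g_t)^2+\rho\tilde g_t,$$
where we used $g_t^2\le\rho\tilde g_t$. Summing and taking expectations gives
$$Q_T:=E\sum_{t=1}^T\big[(r_t+g_t)^2+\rho\tilde g_t\big]\le S_T+2\rho A_T. \tag{7}$$
The theorem follows from $\hat R_T\le bQ_T/\rho$. □

To bound $S_T$, we use a known pathwise inequality. Its short proof is recalled in the Appendix.

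**Lemma 4** (Vovk, 2001; Azoury and Warmuth, 2001). *Let $\varphi_1,\dots,\varphi_T$ be vectors in a Hilbert space and $V_1,\dots,V_T$ real numbers. Define*
$$\Sigma_t=I+\sum_{s\le t}\varphi_s\varphi_s^\top,\qquad \ell_t=\varphi_t^\top\Sigma_t^{-1}\varphi_t,\qquad \hat V_t=\varphi_t^\top\Sigma_t^{-1}\sum_{s<t}V_s\varphi_s .$$
*Then $\sum_t\ell_t\le\log\det\Sigma_T$, and for every vector $\theta$,*
$$\sum_{t=1}^T\big[(\hat V_t-V_t)^2-(\theta\cdot\varphi_t-V_t)^2\big]\le\|\theta\|^2+\sum_{t=1}^TV_t^2\ell_t .$$

**Proof of Theorem 2(a).** Suppose first that $T\ge N$. By Proposition 1, $\mu_t=\theta\cdot x_t$, where $\theta$ is $w$ with $c_\Phi$ added to its first component. Thus $\|\theta\|^2\le N+3\le4L_T$. With $\varphi_t=x_t$, the arithmetic–geometric mean inequality gives $\log\det\Sigma_T\le L_T$. Lemma 4 then yields $S_T\le8\rho^2L_T$.

The standard bound for projected gradient steps $\eta_t=1/(\rho\sqrt{2t})$ on $[0,1]$ (Zinkevich, 2003) gives
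$$A_T\le\frac1{2\eta_T}+\frac{\rho^2}2\sum_{t=1}^T\eta_t\le\rho\sqrt{2T}.$$
Since $b\rho=\max\{b,h\}$, Theorem 3 implies
$$\hat R_T\le\max\{b,h\}\big(3\sqrt T+8L_T\big). \tag{8}$$
If $T<N$, then (8) holds because $\hat R_T\le b\rho T\le b\rho L_T$. Inequality (8) is valid in both inventory cases. In the perishable case, $R_T=\hat R_T$. □

### 4.2 Nonperishable Inventory Case

Huh and Rusmevichientong (2009) and Ding et al. (2024) use a waiting time recursion to bound the stock in excess of the *target*. We apply such a recursion to the stock in excess of the *clairvoyant level*. This requires no stability of the targets.

**Theorem 5.** *Suppose Assumptions (a), (c) and (d) hold with an arbitrary function $f(x)$ in place of $w\cdot x$. For any $\mathcal F_t$-measurable targets $\hat y_t\in[0,1]$, the levels $y_t=\max\{\hat y_t,u_t\}$ satisfy $R_T\le(2/\nu)\hat R_T$.*

**Proof.** Here $y_t^*=f(x_t)+q$, so the function
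$$\gamma(e)=\Pi_t(y_t^*+e)-\Pi_t(y_t^*)$$
is deterministic and does not depend on $t$. It is nonnegative, nonincreasing for $e\le0$, and nondecreasing for $e\ge0$. Put $e_t=y_t-y_t^*$ and $\hat e_t=\hat y_t-y_t^*\le1$. Direct substitution gives
$$y_t-D_t-y_{t+1}^*=e_t-\big(f(x_{t+1})+\delta_t\big). \tag{9}$$

Let $B_t=\inf_{x\in\mathbb X}f(x)+\delta_t$, with the noise sequence continued beyond $T$. These variables are i.i.d., lie in $[0,1]$, and have mean at least $\nu$. By (9) and $y_{t+1}^*\ge0$,
$$e_{t+1}^+\le\max\{\hat e_{t+1}^+,(e_t^+-B_t)^+\}.$$
Write $B_{s,t}=\sum_{j=s}^{t-1}B_j$. Since $e_1=\hat e_1$, induction gives $e_t^+\le\max_{s\le t}(\hat e_s-B_{s,t})^+$.

If $e_t\le0$, then $\hat e_t\le e_t\le0$ and $\gamma(e_t)\le\gamma(\hat e_t)$. If $e_t>0$, some $s\le t$ has $e_t\le\hat e_s-B_{s,t}$. For this $s$, we have $B_{s,t}<1$ and $\gamma(e_t)\le\gamma(\hat e_s)$. In both cases,
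$$\gamma(e_t)\le\sum_{s\le t}\gamma(\hat e_s)\mathbf 1\{B_{s,t}<1\}.$$

Hence $\sum_t\gamma(e_t)\le\sum_s\gamma(\hat e_s)K_s$, where $K_s=\min\{k\ge1:B_{s,s+k}\ge1\}$. The variable $K_s$ depends only on $\delta_s,\delta_{s+1},\dots$, so it is independent of $\hat e_s$. Wald's identity gives $\nu EK_s\le EB_{s,s+K_s}\le2$. Taking expectations completes the proof. □

Theorem 2(b) follows from Theorem 5 and (8).

### 4.3 Other Forecasters and Offset Rules

Theorems 3 and 5 allow either learner to be replaced.

**Corollary 6.** *The following hold in both inventory cases for a known horizon $T\ge2$.*

*a. Suppose Assumptions (a), (c) and (d) hold with $f(x)$ in place of $w\cdot x$. Let $f_1,f_2,\dots$ be candidate functions with positive weights $\pi_k$ summing to at most one. There is a policy such that*
$$R_T=O\big(\sqrt T+\log(1/\pi_k)\big)$$
*for every $k$ with $\sup_x|f(x)-f_k(x)|\le1/T$.*

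*b. Under Assumptions (a)–(d), suppose that $\gamma(e)\ge c_0|e|^{\beta+2}$ for $|e|\le1$, with $c_0>0$ and $\beta\ge0$. There is a policy that knows neither $c_0$ nor $\beta$ and has*
$$R_T=O\big(T^{\beta/(2\beta+2)}\log T+L_T\big).$$
*The constant here also depends on $c_0$ and $\beta$.*

Part (a) is a form of shrinkage. For fixed $x_U$, weights that favor sparse vectors on a grid give regret $O(\sqrt T+s\log(NT))$ when only $s$ features matter, without knowledge of $s$. We make no claim of computational efficiency for this policy.

In part (b), the power of $T$ corresponds to the optimal featureless rate for the clustered distributions of Chen and Ma (2024). The features thus enter additively at every degree of flatness. A density bounded below gives $\beta=0$.

## 5 Link-Free Algorithm

### 5.1 Motivation

Demand variability often grows with the demand level, and the level need not be linear in the features. We now replace Assumptions (a) and (c) with a condition that allows both effects.

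(a′) $D_t\in[0,1]$, and the index $v_t=w\cdot x_t$ satisfies $|v_t|\le2$. There are unknown functions $\psi,\chi:\mathbb R\to\mathbb R$ such that
$$y_t^*=\psi(v_t),\qquad \mu_t=\chi(v_t).$$
All difference quotients of $\psi$ and $\chi$ lie in $[1/\Lambda,\Lambda]$, where $\Lambda\ge1$ is known.

No other aspect of the conditional demand distribution is restricted. The model of Section 2 has $\Lambda=1$.

More generally, suppose $D_t=\Gamma(v_t,\delta_t)$ with i.i.d. noise and an unknown function $\Gamma$ whose slopes in $v$ lie in $[1/\Lambda,\Lambda]$ on the index interval. The quantile and the optimal profit are monotone in demand and commute with adding a constant. They therefore inherit these slope bounds, and they can be extended to $\mathbb R$ with slope one.

The difficulty is that $\mu_t$ is no longer linear in the unknowns. However, for a *given* forecast $p$, the error on the index scale, $w\cdot x_t-\chi^{-1}(p)$, is linear in the pair $(w,\chi^{-1})$. We therefore include the forecast among its own regressors.

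### 5.2 Link-Free Approach

Let $\mathcal H$ be the Hilbert space of absolutely continuous functions on $[-\rho,1]$ with finite norm $\|f\|^2=f(-\rho)^2+\int f'^2$. The functions $k_p(z)=1+\rho+\min\{p,z\}$ satisfy $\langle f,k_p\rangle=f(p)$ and $\|k_p\|^2\le2+\rho$. Put $\varphi_t(p)=(x_t,k_p)\in\mathbb R^N\times\mathcal H$.

The *balance point* of a continuous function $F$ on $[l,r]$ is defined as follows. It is $l$ if $F(l)\le0$. Otherwise it is $r$ if $F(r)\ge0$. Otherwise it is the smallest zero of $F$.

**Algorithm 2: Link-Free Algorithm.**

**Initialization.** Set $\kappa=2\Lambda^3\rho$ and $\eta=1/\sqrt T$.

**Main Step.** In each period $t$, do the following.

1. For $p\in[-\rho,1]$, form two forecasts as in Lemma 4. Both use past inputs $\varphi_s(p_s)$ and current input $\varphi_t(p)$. The forecast $F_t(p)$ uses the responses $Z_s-p_s$, and $H_t(p)$ uses the responses $\kappa G_s$.
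2. Let $p_t$ be the balance point of $F_t$ on $[-\rho,1]$.
3. Define $O_t(y)=\eta\sum_{s<t}G_s\big(k_{p_s}(p_t)+k_{\hat y_s}(y)\big)$. Let $\hat y_t$ be the balance point of $H_t(p_t)+O_t(\cdot)$ on $[0,1]$, and set $y_t=\max\{\hat y_t,u_t\}$.
4. Compute $Z_t$ as in (3), and set $G_t=1-\mathbf 1\{D_t<\hat y_t\text{ or }\hat y_t=1\}/\tau$.

By the Sherman–Morrison formula, $F_t(p)$ is a positive multiple of a fixed linear combination of the functions $x_s\cdot x_t+k_{p_s}(p)$, $s<t$. Both balance points are therefore found from piecewise linear functions with at most $t$ pieces. A period takes a number of arithmetic operations polynomial in $N$ and $t$.

**Theorem 7.** *Under Assumptions (a′) and (b), Algorithm 2 has the following properties, with constants that also depend on $\Lambda$.*

*a. The perishable inventory case: $R_T=O(\sqrt T+L_T)$.*

*b. The nonperishable inventory case: the same bound holds if demand also satisfies the hypotheses of Theorem 5.*

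The next lemma shows that the infinite-dimensional regressor costs only order $\sqrt T$.

**Lemma 8.** *For any $p_1,\dots,p_T\in[-\rho,1]$, the inputs $\varphi_t(p_t)$ satisfy $\log\det\Sigma_T\le L_T+C\sqrt T$.*

**Proof of Theorem 7.** By Theorem 5, it suffices to bound $\hat R_T$. We may assume $T\ge N$, as in the proof of Theorem 2. Put
$$M=\sqrt T+L_T,\qquad g_t=\mu_t-P_t(\hat y_t)\in[0,\rho],\qquad \bar g=E\sum_tg_t=\hat R_T/b.$$

The functions $\chi^{-1}$ and $\psi^{-1}$ are $\Lambda$-Lipschitz. Each takes the value $v_1\in[-2,2]$ at a point of $[0,1]$. Their norms in $\mathcal H$ are thus at most $C$. Define
$$\theta=(w,-\chi^{-1}),\qquad r_t=\theta\cdot\varphi_t(p_t)=v_t-\chi^{-1}(p_t).$$
Both $\|\theta\|^2$ and $\log\det\Sigma_T$ are at most $CM$.

*Step 1: the index error.* Let $\varepsilon_t=Z_t-p_t$, so $|\varepsilon_t|\le2\rho$. Since $Z_t\in[-\rho,1]$, the balance rule gives $F_t(p_t)\varepsilon_t\le0$. Hence $(F_t(p_t)-\varepsilon_t)^2\ge\varepsilon_t^2$. Lemma 4 with comparator $\theta/(2\Lambda)$ yields
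$$\sum_t\Big(\frac{\varepsilon_tr_t}{\Lambda}-\frac{r_t^2}{4\Lambda^2}\Big)\le CM .$$
We have $E_t\varepsilon_t=\chi(v_t)-\chi(v_t-r_t)-g_t$. Therefore
$$r_tE_t\varepsilon_t\ge\frac{r_t^2}{\Lambda}-g_t|r_t|\ge\frac{r_t^2}{2\Lambda}-\frac{\Lambda\rho}{2}g_t .$$
Combining the last two displays gives
$$E\sum_tr_t^2\le CM+2\Lambda^2\rho\,\bar g. \tag{10}$$

*Step 2: its correlation with marginal profit.* Apply Lemma 4 to the responses $\kappa G_t$ with comparator $\theta$. Expanding the squares and dropping $H_t(p_t)^2$ gives
$$2\kappa\sum_tG_t\big(r_t-H_t(p_t)\big)\le\sum_tr_t^2+CM .$$
By (10) and the choice of $\kappa$,
$$E\sum_tG_t\big(r_t-H_t(p_t)\big)\le CM+\frac{\bar g}{2\Lambda}. \tag{11}$$

*Step 3: the two links.* The number $O_t(\hat y_t)$ is the prediction of online gradient ascent in $\mathcal H^2$, started at zero, with inputs $(k_{p_t},k_{\hat y_t})$ and step $\eta$. The standard bound with comparator $(\chi^{-1},-\psi^{-1})$ is
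$$\sum_tG_t\big(\chi^{-1}(p_t)-\psi^{-1}(\hat y_t)-O_t(\hat y_t)\big)\le\frac{\|\chi^{-1}\|^2+\|\psi^{-1}\|^2}{2\eta}+\eta\rho^2(2+\rho)T\le C\sqrt T. \tag{12}$$

*Step 4: the regret.* We have $G_t>0$ when $\hat y_t=0$ and $G_t<0$ when $\hat y_t=1$. The balance rule therefore gives $G_t\big(H_t(p_t)+O_t(\hat y_t)\big)\le0$. Adding these inequalities to (11) and (12), we obtain
$$E\sum_tG_t\big(v_t-\psi^{-1}(\hat y_t)\big)\le CM+\frac{\bar g}{2\Lambda}. \tag{13}$$

The number $m_t=E_tG_t$ is a one-sided derivative of $P_t$ at $\hat y_t$. Concavity gives $0\le g_t\le m_t(\psi(v_t)-\hat y_t)$. Moreover,
$$\psi(v_t)-\hat y_t=\lambda_t\big(v_t-\psi^{-1}(\hat y_t)\big)\quad\text{for some }\lambda_t\in[1/\Lambda,\Lambda].$$
Thus the left side of (13) is at least $\bar g/\Lambda$. It follows that $\bar g\le CM$. □

## 6 Lower Bounds and the Value of Sales Data

Call a policy *stockout-based* if it sets $y_t=\max\{\hat y_t,u_t\}$, where the real number $\hat y_t$ depends only on $x_1,\dots,x_t$, on the indicators $\mathbf 1\{D_s<\hat y_s\}$ for $s<t$, and on private randomization. The stochastic gradient of the inventory cost at the target is a function of the feature vector and this indicator. Any method driven only by those gradients is therefore stockout-based.

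**Theorem 9.** *Let $T\ge N\ge2$ and $\nu\le1/4$. There is $c>0$, depending only on $b$ and $h$, such that the following hold.*

*a. In either inventory case, every policy, even one that observes demand, has*
$$R_T\ge c\big(\sqrt T+N\log(1+T/N)\big)$$
*on some instance satisfying Assumptions (a)–(d).*

*b. In either inventory case, every stockout-based policy has*
$$R_T\ge c\big(\sqrt T+N^{2/3}T^{1/3}\big)$$
*on some such instance.*

*c. Suppose Assumptions (a) and (c) are replaced by $D_t\in[0,1]$ and $y_t^*=w\cdot x_t$. Then every policy has $R_T\ge c\sqrt{NT}$ on some perishable instance.*

For $2\le T<N$, using only $T$ of the features gives a lower bound of order $T$. For fixed $x_U$, part (a) therefore matches Theorems 2 and 7 for all $N,T\ge2$. Part (b) is tight up to a factor $\log^{2/3}(1+T/N)$, by the following result.

**Theorem 10.** *Under Assumptions (a)–(d), in either inventory case, some stockout-based policy that knows $T$ and $x_U$ has $R_T=O(\sqrt T+L_T^{2/3}T^{1/3})$.*

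We prove Theorem 9 here and Theorem 10 in the Appendix. As in Besbes and Muharremoglu (2013), we use the van Trees inequality (Gill and Levit, 1995), which we now state. Let $v$ have an absolutely continuous prior density on a compact interval. Suppose this density vanishes at the endpoints and has Fisher information $I_0$. Let the likelihood be absolutely continuous in $v$, with mean-zero score and Fisher information $I(v)$. Then every estimator satisfies
$$E(\hat v-v)^2\ge\frac1{I_0+EI(v)}. \tag{14}$$

**Proof of Theorem 9.** It suffices to prove each term of each bound separately. All demands below lie in $[1/4,3/4]$, so Assumption (d) holds.

*The term $\sqrt T$.* This construction is standard. Take $w=0$ and $\delta_t\in\{1/4,3/4\}$, with
$$\Pr(\delta_t=1/4)=\tau+\sigma\epsilon,\qquad \epsilon=\frac{\tau(1-\tau)}{8\sqrt T},$$
where $\sigma$ is a uniform random sign. The cost has slope $(b+h)\sigma\epsilon$ on $[1/4,3/4]$. A level on the wrong side of $1/2$ therefore loses at least $(b+h)\epsilon/4$.

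The Kullback–Leibler divergence between the two laws of $T$ demands is at most $8T\epsilon^2/(\tau(1-\tau))\le1/32$. By Pinsker's inequality, each level is on the wrong side with probability at least $7/16$. The expected regret is at least $c\sqrt T$.

*Types.* For the remaining bounds, let the periods cycle through $N-1$ types. The feature vector of type $j$ has ones in components $1$ and $j+1$ and zeros elsewhere. Each type appears at least $n=\lfloor T/(N-1)\rfloor\ge T/(2N)$ times.

Take $w=(0,v_1,\dots,v_{N-1})$ with independent $v_j$. When studying type $j$, condition on the policy's randomization and on the parameters and demands of all other types. These are independent of the parameter and demands of type $j$. The policy then becomes a deterministic rule based on the observations of type $j$.

*Part (c).* Give each type an independent copy of the two-point problem above, with horizon $n$. Let $v_j\in\{1/4,3/4\}$ be its optimal level. The total regret is at least $c(N-1)\sqrt n\ge c\sqrt{NT}$.

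*The second term in part (a).* Let $\phi_0(z)=8\cos^2(4\pi z)$ on $[-1/8,1/8]$. This density has Fisher information $64\pi^2$. Give both $v_j-1/2$ and $\delta_t$ the density $\phi_0$. It is continuous and positive at its $\tau$-quantile $q$, so $\gamma(e)\ge c\min\{|e|,1\}^2$.

At the $i$th visit to type $j$, the estimator $\operatorname{clip}(y_t-q)$ of $v_j$ uses $i-1$ demands and has error at most $\min\{|e_t|,1\}$. By (14), that visit has expected regret at least $c/i$. The total is at least $c(N-1)\log(1+n)\ge cN\log(1+T/N)$.

*The second term in part (b).* Keep the same prior. With $K=256\pi$, let $\vartheta(z)$ be the projection of $\arcsin\sqrt\tau+Kz^3$ onto $[0,\pi/2]$, and set
$$\Phi(z)=\sin^2\vartheta(z).$$
This is a continuously differentiable distribution function, supported in $[-1/8,1/8]$, with $q=0$. It satisfies $|\Phi(z)-\tau|\ge c\min\{|z|,1\}^3$. Writing $\omega(e)=\min\{|e|,1\}^4$, we get
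$$\gamma(e)=(b+h)\int_0^e(\Phi(z)-\tau)\,dz\ge c\,\omega(e). \tag{15}$$

At a target with error $\hat e=\hat y-v_j$, the indicator is Bernoulli with mean $\Phi(\hat e)$. Its Fisher information about $v_j$ is zero if $\Phi(\hat e)\in\{0,1\}$. Otherwise it is
$$\frac{\Phi'(\hat e)^2}{\Phi(\hat e)(1-\Phi(\hat e))}=4\vartheta'(\hat e)^2\le36K^2\omega(\hat e).$$
Thus a target is informative only to the extent that it is costly.

Let $W$ be the sum of $E\omega(\hat e_t)$ over the first $n$ visits to type $j$. The likelihood of the indicators is continuously differentiable in $v_j$, and its score is a sum of martingale differences. Its Fisher information, averaged over the prior, is therefore at most $36K^2W$. Apply (14) to $\operatorname{clip}(\hat y_t)$ at each visit, and then use Jensen's inequality. This gives
$$W\ge\frac{n}{(64\pi^2+36K^2W)^2}.$$
If $W\ge1$, this implies $W^3\ge cn$. If $W<1$, it implies $W\ge cn$. In both cases $W\ge cn^{1/3}$. Summing over types,
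$$E\sum_t\omega(\hat e_t)\ge cN^{2/3}T^{1/3}. \tag{16}$$

It remains to pass from targets to implemented levels. Suppose $y_t\ne\hat y_t$, so that $y_t=u_t$. If $u_t=0$, then $e_t\le-3/8$. If $u_t>0$, then (9) gives $e_t\le e_{t-1}-1/4$, so $\max\{|e_t|,|e_{t-1}|\}\ge1/8$. With $e_0=0$, we conclude that in every period
$$\omega(\hat e_t)\le8^4\big(\omega(e_t)+\omega(e_{t-1})\big).$$
Together with (15) and (16), this proves part (b). □

## 7 Conclusion

With arbitrary bounded noise, the minimax cost of feature-based inventory learning is the featureless cost plus the cost of least squares, up to constants. Neither censoring nor carried inventory changes this order. For perishable inventory, an unknown link does not change it either. Discarding sales quantities does change it, and no rescaling of stochastic gradients can recover that loss in the worst case.

Two questions remain open. The bounds for stockout-based policies differ by a logarithmic factor. Also, our results for carried inventory require additive noise. Without it, the myopic levels need not be feasible, and a different benchmark is needed.

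## Appendix

**Proof of Proposition 1.** The identity for $\Pi_t$ follows from $(D-y)^+=(y-D)^++D-y$. The function $y-(y-D)^+/\tau$ is concave, with slopes $1$ and $-h/b$. The left and right derivatives of $P_t$ are
$$1-\Pr(D_t<y\mid\mathcal F_t)/\tau\qquad\text{and}\qquad1-\Pr(D_t\le y\mid\mathcal F_t)/\tau,$$
so $y_t^*$ is a maximizer. Also $0=P_t(0)\le\mu_t\le y_t^*\le1$.

Under Assumption (a), let $q$ be the smallest $\tau$-quantile of $\Phi$, and let
$$c_\Phi=\max_zE\big[z-(z-\delta_t)^+/\tau\big].$$
The formulas for $y_t^*$ and $\mu_t$ follow by translation. We have $c_\Phi\le q\le1$, and the choice $z=-1$ shows that $c_\Phi\ge-1$. Feasibility is the observation of Ding et al. (2024): by Assumption (c),
$$y_t^*-D_t=q-\delta_t\le q+w\cdot x_{t+1}=y_{t+1}^*. \qquad\square$$

**Proof of Lemma 4.** Projecting $\theta$ onto the span of the inputs reduces the claim to finite dimension. Since $\det\Sigma_{t-1}=(1-\ell_t)\det\Sigma_t$, we have $0\le\ell_t<1$ and $\sum_t\ell_t\le\log\det\Sigma_T$.

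Put $J_t=\sum_{s\le t}V_s\varphi_s$. The Sherman–Morrison formula gives
$$J_{t-1}^\top\Sigma_{t-1}^{-1}J_{t-1}=J_{t-1}^\top\Sigma_t^{-1}J_{t-1}+\hat V_t^2/(1-\ell_t).$$
Consequently,
$$J_t^\top\Sigma_t^{-1}J_t\le J_{t-1}^\top\Sigma_{t-1}^{-1}J_{t-1}-\hat V_t^2+2V_t\hat V_t+V_t^2\ell_t .$$
Sum over $t$ and use
$$\min_\theta\Big\{\|\theta\|^2+\sum_t(\theta\cdot\varphi_t-V_t)^2\Big\}=\sum_tV_t^2-J_T^\top\Sigma_T^{-1}J_T. \qquad\square$$

**Proof of Corollary 6.** By Theorem 5, it suffices to bound $\hat R_T$.

(a) As in Proposition 1, $\mu_t=f(x_t)+c_\Phi$ and $a_t^*$ is constant. Keep (4), so that $A_T\le\rho\sqrt{2T}$. Replace (1) by the exponentially weighted average of the forecasts $\operatorname{clip}(f_k(x_t)+j/T)$ for integers $|j|\le T$, with prior weights $\pi_k/(2T+1)$.

Forecasts and responses differ by at most $3\rho$, so the square loss is exp-concave with parameter $1/(18\rho^2)$. The regret against a forecast of prior weight $\pi$ is then at most $18\rho^2\log(1/\pi)$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). For the given $k$, one of these forecasts is within $2/T$ of $\mu_t$ in every period. Hence
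$$S_T\le18\rho^2\log\big((2T+1)/\pi_k\big)+12\rho,$$
and Theorem 3 applies.

(b) We may assume $T\ge N$. Keep (1), so that $S_T\le8\rho^2L_T$, and replace (4) by MetaGrad on $[0,1]$. Theorem 1 of van Erven and Koolen (2016), in dimension one, gives the pathwise bound
$$\sum_tG_t(a^*-a_t)\le C\Big(\log T\sum_t(a_t-a^*)^2\Big)^{1/2}+C\log T .$$

Use the notation of the proof of Theorem 3. Since $\tilde y_t-y_t^*=r_t+a_t-a^*$ and $|a_t-a^*|\le1$,
$$|a_t-a^*|\le|r_t|+\min\{1,|\tilde y_t-y_t^*|\}\le|r_t|+C\tilde g_t^{1/(\beta+2)} .$$
Also $r_t^2\le2(r_t+g_t)^2+2\rho\tilde g_t$. By Hölder's inequality,
$$E\sum_t(a_t-a^*)^2\le C\big(Q_T+T^{\beta/(\beta+2)}Q_T^{2/(\beta+2)}\big).$$
Substituting in (7) and using Jensen's inequality gives
$$Q_T\le C\Big(L_T+\sqrt{Q_T\log T}+T^{\beta/(2\beta+4)}(\log T)^{1/2}Q_T^{1/(\beta+2)}\Big).$$
At least one of the three terms on the right is at least $Q_T/3$. Solving in each case yields
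$$Q_T\le C\big(L_T+T^{\beta/(2\beta+2)}(\log T)^{(\beta+2)/(2\beta+2)}\big).$$
The exponent of the logarithm is at most one, and $\hat R_T\le bQ_T/\rho$. □

**Proof of Lemma 8.** Let $d=1+\rho$. An orthonormal basis of $\mathcal H$ consists of the constant $1$ and the primitives of the cosine basis of $L^2[-\rho,1]$:
$$f_0(p)=\frac{p+\rho}{\sqrt d},\qquad f_j(p)=\frac{\sqrt{2d}}{\pi j}\sin\frac{\pi j(p+\rho)}{d}\quad(j\ge1).$$
The coordinates of $k_p$ are the values of these functions at $p$. We have $f_0^2\le d$ and $f_j^2\le d/j^2$.

Apply Hadamard's inequality to $\Sigma_T$ truncated to finitely many coordinates. By concavity of the logarithm, the $N$ feature coordinates contribute at most $L_T$. The truncated determinants converge to $\det\Sigma_T$, because each equals the determinant of the identity plus the $T\times T$ Gram matrix of the truncated inputs. Therefore
$$\log\det\Sigma_T\le L_T+2\log(1+dT)+\sum_{j\ge1}\log(1+dT/j^2).$$
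The last sum is at most $\int_0^\infty\log(1+dT/z^2)\,dz=\pi\sqrt{dT}$. □

**Proof of Theorem 10.** If $L_T\ge T$, any targets in $[0,1]$ suffice. Otherwise $N\le L_T<T$. Set $\epsilon=(L_T/T)^{2/3}$ and $\kappa=\epsilon^{-1/2}$, and modify Algorithm 1 as follows.

- With probability $\epsilon$, draw $\hat y_t$ uniformly from $[0,1]$, and set $V_t=\mathbf 1\{D_t\ge\hat y_t\}/\epsilon$ and $G_t=0$. Uniform probes of this kind are familiar in pricing (see Fan et al., 2024).
- Otherwise, use (2), compute $G_t$ by (3), and set $V_t=\kappa G_t$.

Update the offset on $[-1,1]$, with twice the step in (4). This policy is stockout-based.

Let $E_t'$ denote conditional expectation just before the random choice. Put $\bar\mu_t=w\cdot x_t+E\delta_t$, $\bar a=q-E\delta_t\in[-1,1]$ and $r_t=p_t-\bar\mu_t$. Define $g_t$ and $m_t$ as in the proof of Theorem 3, for the target given by (2). Then
$$E_t'G_t=(1-\epsilon)m_t,\qquad E_t'V_t=\bar\mu_t+\kappa(1-\epsilon)m_t,\qquad E_t'V_t^2\le2\rho^2/\epsilon .$$

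Since $y_t^*=\bar\mu_t+\bar a$, concavity gives $g_t\le m_t(\bar a-a_t)-m_tr_t$. It follows that
$$E_t'\big[(p_t-V_t)^2-(\bar\mu_t-V_t)^2\big]=r_t^2-2\kappa(1-\epsilon)m_tr_t\ge2\kappa\big[(1-\epsilon)g_t-(\bar a-a_t)E_t'G_t\big].$$

The number $\ell_t$ in Lemma 4 is determined before the random choice. The expected sum of the left sides is therefore at most $N+3+2\rho^2L_T/\epsilon$. The gradient bound gives $\sum_tG_t(\bar a-a_t)\le2\rho\sqrt{2T}$. Each probe adds at most $b\rho$ to the regret of the targets. Thus
$$\frac{\hat R_T}{b}\le\rho\epsilon T+2\rho\sqrt{2T}+\frac{N+3}{2}+\frac{\rho^2L_T}{\sqrt\epsilon}=O\big(\sqrt T+L_T^{2/3}T^{1/3}\big).$$
Theorem 5 gives the nonperishable case. □
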